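# Optimal Membership Inference Bounds for Gaussian Mechanisms on I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference (MI) attacks are usually evaluated in the game of Yeom et al., where the adversary must tell a random record of an i.i.d. training set from a fresh sample. The training set has a fixed size $n$, so a member displaces another record. Worst-case guarantees therefore reach this game through replacement, which can double the advantage.

We determine the value of the game for adaptive compositions of Gaussian mechanisms, such as DP-SGD. With Poisson sampling at a rate below one and at least two steps, the value is the add/remove bound plus $\Theta(1/n)$. Thus the add/remove bound fails for every $n$, but the factor two is unnecessary. Our correction term is explicit and covers the whole ROC curve. For a 50-epoch CIFAR-10 schedule with noise multiplier 2, it is below $0.003$.

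We also find the limiting value for every data-independent batch sampler. It depends only on the participation pattern of a typical record. In particular, the worst-case penalties of fixed-size batches and of shuffling disappear in the limit.

## 1 Introduction

Membership inference is a standard way to measure what a trained model reveals about its data. In the usual experiment [Yeom et al., 2018], one trains on $n$ random records and compares the attack's answers on training and held-out records. The standard provable defense, DP-SGD [Abadi et al., 2016], is analyzed in a different experiment, where one record is added to a dataset that the adversary knows.

Mahloujifar et al. [2022] give the optimal advantage in this add/remove game as the total variation distance between a Gaussian and a Gaussian mixture. Appendices G and H of their extended version turn to Yeom's game. They bound it through the replacement game, and offer experiments on one-hot data as evidence of tightness. However, orthogonal one-hot gradients only reach the add/remove value, while the replacement value can be twice as large. This leaves a question:

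> *What is the largest advantage that DP-SGD allows in Yeom's game? Does the adversary gain anything from the record that the member displaces?*

**Our contributions:**

- **An upper bound for Poisson sampling.** The advantage exceeds the add/remove bound by at most an explicit $O(1/n)$ term (Theorem 3). This needs no assumption on the loss, dimension or data distribution. It holds even for a known, worst-case dataset and target, provided that the displaced record is random and secret.
- **A matching lower bound.** An adaptive mechanism can exceed the add/remove bound by $\Omega(1/n)$, for every $n$ (Theorem 6).
- **The limiting value for every sampler.** For full batches, fixed-size batches, shuffling and other data-independent rules, the value converges to the distance between a Gaussian and the mixture defined by one record's participation pattern (Theorem 7 and Corollary 8). The rate we prove here is only $O(1/\sqrt{\log n})$.

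Yeom's advantage is also the largest expected generalization gap of a $[0,1]$-valued loss computed from the training transcript. Our results therefore give asymptotically optimal distribution-free generalization bounds for these mechanisms.

## 2 Background

### 2.1 Divergences and concentration

For $a>0$, let
$$H_a(X,X')=\int(dX-a\,dX')_+=\sup_{0\le A\le1}\big(\mathbb E_XA-a\,\mathbb E_{X'}A\big).$$
Then $H_1$ is total variation. In the notation of Mahloujifar et al., $H_a=\mathbf{TV}_a+(1-a)/2$.

We use three standard facts [Boucheron et al., 2013]. The first is the change-of-measure inequality
$$\theta\,\mathbb E_XF\le \mathrm{KL}(X\,\|\,X')+\log\mathbb E_{X'}e^{\theta F}.\tag{1}$$
For the other two, say that $F$ has *variance proxy* $v$ if $\log\mathbb Ee^{\theta(F-\mathbb EF)}\le v\theta^2/2$ for all $\theta$. A variable in $[0,1]$ has proxy $1/4$. An $L$-Lipschitz function of a standard Gaussian vector has proxy $L^2$.

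### 2.2 Gaussian mechanisms and samplers

A *sampler* draws a matrix $b\in\{0,1\}^{n\times T}$ independently of the data. Row $b_i$ lists the steps in which record $i$ participates, and $\hat\beta$ denotes the empirical distribution of the rows. The mechanism releases
$$Y_t=\sum_{i=1}^n b_{it}\,g_t(z_i;Y_{<t})+W_t,\qquad W_t\sim\mathcal N(0,\sigma^2I),\qquad t=1,\dots,T.$$
The queries $g_t$ are arbitrary measurable maps into the unit ball of a finite-dimensional Euclidean space. In DP-SGD they are clipped gradients, divided by the clipping norm. *Poisson sampling* means that the $b_{it}$ are independent Bernoulli($q$) variables.

For a distribution $\beta$ on $\{0,1\}^T$, define
$$P_\beta=\sum_b\beta(b)\,\mathcal N(b,\sigma^2I_T),\qquad Q=\mathcal N(0,\sigma^2I_T),\qquad \delta_\beta(a)=H_a(P_\beta,Q).$$
We write $\delta_q$ when $\beta=\mathrm{Bernoulli}(q)^{\otimes T}$. The bound of Mahloujifar et al. is $\delta_q(1)$. The corresponding add/remove bounds for all $a$ follow from the theory of dominating pairs [Dong et al., 2022, Zhu et al., 2022].

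### 2.3 Membership inference bounds

Humphries et al. [2020] reduce Yeom's game to replacement, and Kulynych et al. [2022] use the same kind of stability for generalization. Cherubin et al. [2024] give closed-form approximations for DP-SGD under replacement. A second approach uses the mutual information between one record and the output [Bu et al., 2020, Wang et al., 2023]. Leemann et al. [2023] study the i.i.d. game through a large-batch normal approximation, with guarantees that depend on the dimension and the gradient distribution.

In worst-case games, the sampler matters greatly. Fixed-size batches can require twice the noise of Poisson sampling [Lebeda et al., 2025], and shuffling can be far less private [Chua et al., 2024]. This has motivated balls-and-bins sampling, also called random allocation [Chua et al., 2025, Ertan and van Dijk, 2026]. To our knowledge, the distribution-free value of Yeom's game was not known for any of these samplers.

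## 3 Membership inference on i.i.d. data

### 3.1 Security game

**Definition 1.** Fix $n,\sigma,T$ and a sampler.

1. The challenger draws $z_1,\dots,z_n,z'$ independently from a distribution $\mathcal D$, and a uniform index $I\in[n]$.
2. It runs the mechanism on $z_1,\dots,z_n$ to obtain $Y=(Y_1,\dots,Y_T)$.
3. The adversary receives $Y$ and a target $z$, which is either $z_I$ or $z'$. It answers "member" with probability $A(z,Y)$.

The value of the game is
$$\mathbf{Adv}_n(a)=\sup\big(\mathbb EA(z_I,Y)-a\,\mathbb EA(z',Y)\big),$$
where the supremum is over distributions, dimensions, queries and attacks.

The two expectations are the true and false positive rates, TPR and FPR. The usual advantage is $\mathbf{Adv}_n(1)$. If the prior probability of membership is $p$, the best accuracy is $1-p+p\,\mathbf{Adv}_n\big(\frac{1-p}{p}\big)$. Upper bounds also apply when only the final model is released.

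### 3.2 Bounds from replacement and Pinsker's inequality

Consider full batches, and put $\nu=\sqrt T/\sigma$. With $\Phi$ the standard normal distribution function, replacement gives $\mathbf{Adv}_n(1)\le2\Phi(\nu)-1$. The mutual information between a record and $Y$ is at most $\nu^2/2$, so Pinsker's inequality gives $\mathbf{Adv}_n(1)\le\nu/2$.

We will show that the limiting value is $2\Phi(\nu/2)-1$. At $\nu=2$, the two existing bounds are $0.95$ and $1$, while this value is $0.68$. As $\nu\to0$, they are too large by factors of $2$ and $\sqrt{\pi/2}$.

## 4 Membership inference bounds for i.i.d. training sets

### 4.1 Warm up: Orthogonal records

The one-hot construction of Mahloujifar et al. gives the basic lower bound.

**Proposition 2.** *For every sampler, $\mathbf{Adv}_n(a)\ge\delta_{\mathbb E\hat\beta}(a)$.*

*Proof.* Let $\mathcal D$ be uniform on $[d]$ and let $g_t(z)=e_z$, the gradient of a linear loss. As $d\to\infty$, all $n+1$ records are distinct with probability tending to one. On this event, the target's coordinate $(Y_{1,z},\dots,Y_{T,z})$ has law $P_{\mathbb E\hat\beta}$ for a member and $Q$ otherwise. Apply the optimal test. ∎

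### 4.2 With Poisson sampling

**Notation.** For $0<q<1$, put
$$\mu^2=\frac{Tq^2(e^{1/\sigma^2}-1)}{1-q},\qquad 
\eta_n=\frac{e^{\mu^2}}{(1-q)\,n}\left(\frac{qT}{2}+\sigma e^{1/\sigma^2}\sqrt{\frac T\pi}\right).$$
Here $qT$ is the number of epochs. For small $q$, the quantity $\mu$ is essentially the usual central-limit privacy parameter of DP-SGD.

**Theorem 3** (Random replacement). *Use Poisson sampling with $0<q<1$. Fix any dataset $D=(z_1,\dots,z_n)$ and any record $z_0$. Let $X_{\rm out}$ be the law of the transcript on $D$. Let $X_{\rm in}$ be its law when $z_0$ overwrites a uniformly random record of $D$. Then, for every $a>0$,*
$$H_a(X_{\rm in},X_{\rm out})\le\delta_q(a)+\eta_n.$$
*Consequently, $\delta_q(a)\le\mathbf{Adv}_n(a)\le\delta_q(a)+\eta_n$.*

We first collect the facts we need about the scalar mechanism. Let
$$\ell(x)=1-q+q\,e^{(2x-1)/(2\sigma^2)},\qquad \Gamma=1/\ell(X),$$
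where $X\sim(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)$. Let $\Gamma_1,\Gamma_2,\dots$ be independent copies of $\Gamma$.

**Lemma 4.** *Let $\|u\|\le1$, and let $B\sim\mathrm{Bernoulli}(q)$ and $W\sim\mathcal N(0,\sigma^2I)$ be independent. Let $\ell_u$ be the density of $Bu+W$ with respect to the law of $W$. Then:*

1. *$\mathbb Ef\big(1/\ell_u(Bu+W)\big)\le\mathbb Ef(\Gamma)$ for every convex $f:[0,\infty)\to\mathbb R$.*
2. *$\mathbb E\Gamma^2\le e^{\mu^2/T}$.*
3. *For $k\ge1$, the density of $\log(\Gamma_1\cdots\Gamma_k)$ is at most $M_k=\sigma e^{1/\sigma^2}/(q\sqrt{\pi k})$.*

The proof is in Appendix A.

The idea behind Theorem 3 is that the likelihood ratio for deleting a record has two representations. One uses only the record's sampling bit, and the other uses its noisy contribution. We take the first for the displaced record and the second for the target. The two effects are then independent, so the displaced record matters only to second order.

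The pool of $n+1$ records is the leave-one-out device of Haghifam et al. [2022]. Replacing future steps by scalar mechanisms follows the hybrid argument of Mahloujifar et al.

*Proof of Theorem 3.* All expectations refer to the run on all $n+1$ records $z_0,\dots,z_n$. Let $R_{j,t}$ be the density, relative to this run, of the first $t$ outputs when $z_j$ is left out. Put $\bar R_t=\frac1n\sum_{j=1}^nR_{j,t}$. Then
$$H_a(X_{\rm in},X_{\rm out})=\mathbb E(\bar R_T-aR_{0,T})_+ .$$

*Step 1: Two representations.* Condition on $Y_{<t}$. Write $u_j=g_t(z_j;Y_{<t})$ and $\gamma_j=1/\ell_{u_j}(b_{jt}u_j+W_t)$.

Reweighting by $(1-b_{jt})/(1-q)$ forces $b_{jt}=0$. Reweighting by $\gamma_j$ turns $b_{jt}u_j+W_t$ into pure noise. Either operation gives $Y_t$ the law it has without $z_j$. Hence
$$\frac{R_{j,t}}{R_{j,t-1}}=\mathbb E\Big[\frac{1-b_{jt}}{1-q}\,\Big|\,Y_{\le t}\Big]=\mathbb E[\gamma_j\mid Y_{\le t}].\tag{2}$$
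The second representation, Jensen's inequality and Lemma 4 give $\mathbb ER_{j,t}^2\le e^{\mu^2}$ for all $t\le T$.

Use the first representation for $j\ge1$ and the second for $j=0$:
$$(\bar R_t,R_{0,t})=\mathbb E\big[(\bar R_{t-1}+\Delta_t,\;R_{0,t-1}\gamma_0)\,\big|\,Y_{\le t}\big],\qquad
\Delta_t=\frac1n\sum_{j=1}^nR_{j,t-1}\frac{q-b_{jt}}{1-q}.\tag{3}$$
Given $Y_{<t}$, the variable $\Delta_t$ has mean zero and is independent of $\gamma_0$. Also $\bar R_{t-1}+\Delta_t\ge0$, and
$$\mathbb E\Delta_t^2=\frac{q}{(1-q)n^2}\sum_{j=1}^n\mathbb ER_{j,t-1}^2\le\frac{q\,e^{\mu^2}}{(1-q)n}.\tag{4}$$

*Step 2: A smooth potential.* Let $h(x)=(1+x^2)/2$ on $[0,1]$ and $h(x)=x$ for $x\ge1$. This function is convex and continuously differentiable. It satisfies $h(x)\ge x$, $h(1)=1$, $(h')^2\le h$, and $h''\le1$ almost everywhere. For $x\ge0$ and $y>0$, define
$$V_k(x,y)=\mathbb E\big(h(x)-ay\,\Gamma_1\cdots\Gamma_k\big)_+ .$$
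Each $V_k$ is jointly convex. Moreover, $V_0(x,y)\ge(x-ay)_+$ and $V_T(1,1)=\delta_q(a)$.

For $k\ge1$, let $K$ be the distribution function of $ay\,\Gamma_1\cdots\Gamma_k$. Lemma 4 gives $K'(w)\le M_k/w$. Since $\partial_xV_k=h'(x)K(h(x))$, this derivative is locally Lipschitz in $x$, and almost everywhere
$$\partial_x^2V_k\le h''+M_k\,(h')^2/h\le1+M_k.\tag{5}$$

*Step 3: Telescoping.* Condition again on $Y_{<t}$. Put $k=T-t+1$ and $(x,y)=(\bar R_{t-1},R_{0,t-1})$. Then
$$\begin{aligned}
\mathbb E\,V_{k-1}(\bar R_t,R_{0,t})
&\le\mathbb E\,V_{k-1}(x+\Delta_t,y\gamma_0)&&\text{(by (3) and Jensen)}\\
&\le\mathbb E\,V_k(x+\Delta_t,y)&&\text{(by independence and Lemma 4)}\\
&\le V_k(x,y)+\tfrac12(1+M_k)\,\mathbb E\Delta_t^2&&\text{(by (5) and }\mathbb E\Delta_t=0).
\end{aligned}$$
Remove the conditioning and sum over $t$. By (4) and $\sum_{k\le T}k^{-1/2}\le2\sqrt T$,
$$\mathbb E(\bar R_T-aR_{0,T})_+\le\delta_q(a)+\frac{q\,e^{\mu^2}}{2(1-q)n}\sum_{k=1}^T(1+M_k)\le\delta_q(a)+\eta_n .$$

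Finally, draw $z_0,\dots,z_n$ i.i.d. The pair $(z_0,Y)$ then has the member law of Definition 1 under $X_{\rm in}$, and the non-member law under $X_{\rm out}$. Averaging over the records gives the upper bound on $\mathbf{Adv}_n(a)$. Proposition 2 gives the lower bound. ∎

**Remark 5.** The correction does not depend on $a$. The add/remove ROC curve is $\mathrm{ROC}_q(\alpha)=\inf_{a>0}(\delta_q(a)+a\alpha)$. Therefore every attack in Yeom's game satisfies $\mathrm{TPR}\le\mathrm{ROC}_q(\mathrm{FPR})+\eta_n$.

### 4.3 The correction is necessary

**Theorem 6.** *Use Poisson sampling with $0<q\le1$ and $T\ge2$. There is $c=c(\sigma,q,T)>0$ such that $\mathbf{Adv}_n(1)\ge\delta_q(1)+c/n$ for every $n\ge1$.*

The construction adds one shared coordinate in the last step. The average member pushes this coordinate one way, while records whose membership is still in doubt push it the other way. The displaced record then lowers the scores of doubtful non-members.

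*Proof.* Let $\mathcal D$ be uniform on $[d]$, and work with the basis $e_0,\dots,e_d$. As in Proposition 2, we may condition on all records being distinct. For $t<T$, use $g_t(z)=e_z$. Write $x(z)=(Y_{1,z},\dots,Y_{T-1,z})$. These vectors are independent across records. Their law is $Q'=\mathcal N(0,\sigma^2I_{T-1})$ for a non-member and $L\,dQ'$ for a member, where $L(x)=\prod_{t<T}\ell(x_t)$.

The test attaining $\delta_q(1)$ accepts when $L(x)\ell(x_T)>1$. Equivalently, it accepts when $x_T>\tau(x)$, for a threshold $\tau(x)\in[-\infty,\infty)$. Let $w(x)$ be the $\mathcal N(0,\sigma^2)$ density at $\tau(x)$.

The function $w$ is bounded and is positive on $\{L\le1\}$, while $L$ is essentially unbounded. So $w$ and $L$ are linearly independent in $L^1(Q')$. Hence there is a function $\psi$ with $|\psi|\le1$ and
$$m:=\mathbb E_{Q'}[L\psi]>0,\qquad m':=-\mathbb E_{Q'}[w\psi]>0.$$

Write $\psi_z=\psi(x(z))$. For $\varepsilon\in(0,1]$, choose the unit vector
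$$g_T(z)=\sqrt{1-\varepsilon\psi_z^2}\;e_z+\sqrt\varepsilon\,\psi_z\,e_0 .$$
The attack accepts when $\big\langle g_T(z),\,Y_T-(n-1)qm\sqrt\varepsilon\,e_0\big\rangle>\tau(x(z))$.

This statistic equals $B+\sigma G+\varepsilon\psi_zZ$. Here $G$ is an independent standard normal variable, $B$ is the target's last sampling bit (zero for a non-member), and
$$Z=\sum_{i:\,z_i\ne z}b_{iT}\psi_{z_i}-(n-1)qm .$$
The variable $Z$ is independent of $(x(z),B,G)$ and satisfies $\mathbb EZ^2\le2n$. The sum has $n-1$ terms for a member and $n$ terms for a non-member. Thus $\mathbb EZ=0$ in the first case and $\mathbb EZ=qm$ in the second.

The second derivative of the $\mathcal N(0,\sigma^2)$ distribution function is at most $1/(4\sigma^2)$ in absolute value. Integrate over $G$ and expand in $\varepsilon\psi_zZ$. Relative to $\varepsilon=0$, the TPR changes by at least $-n\varepsilon^2/(4\sigma^2)$. The FPR changes by at most $-\varepsilon qmm'+n\varepsilon^2/(4\sigma^2)$. Therefore
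$$\mathbf{Adv}_n(1)\ge\delta_q(1)+\varepsilon qmm'-\frac{n\varepsilon^2}{2\sigma^2}.$$
Take $\varepsilon=c_0/n$ with $c_0=\min(1,\sigma^2qmm')$. This proves the claim with $c=c_0qmm'/2$. ∎

### 4.4 With an arbitrary sampler

Theorem 3 relies on sampling noise to hide the deletion of a random record. Other samplers need not supply this noise. With full batches and a constant query, deleting a random record is as visible as deleting a known one. Nevertheless, the same limit holds.

**Theorem 7** (Any sampler). *Suppose $(2^T+1)\log(2n+1)\le T\sqrt n$. For every sampler and every $a>0$,*
$$\mathbf{Adv}_n(a)\le\mathbb E\,\delta_{\hat\beta}(a)+4\sqrt{\frac{\kappa T}{\log n}},\qquad \kappa=(1+a)^2\Big(1+\frac{T}{4\sigma^2}\Big).$$

Since $|\delta_\beta(a)-\delta_{\beta'}(a)|\le\mathbf{TV}(\beta,\beta')$, this matches Proposition 2 whenever $\hat\beta$ concentrates.

**Corollary 8.** *Fix $\sigma$ and $T$. If $\hat\beta\to\beta$ in probability as $n\to\infty$, then $\mathbf{Adv}_n(a)\to\delta_\beta(a)$ for every $a>0$.*

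| Sampler | $\beta$ | Limiting curve |
|---|---|---|
| Full batch | Point mass at $(1,\dots,1)$ | Gaussian shift $\sqrt T/\sigma$ |
| Independent uniform batches of size $\lfloor qn\rfloor$ | $\mathrm{Bernoulli}(q)^{\otimes T}$ | Poisson add/remove |
| One shuffled pass in $T$ equal batches | Uniform on $e_1,\dots,e_T$ | Balls-and-bins add/remove |

The proof places the training set in a pool of $2n$ records and changes measure, in the spirit of Steinke and Zakynthinou [2020]. We compare the real run with one in which inclusion is independent, as in the audits of Steinke et al. [2023]. The obstacle is that many queries may share a direction, so that their scores fluctuate together. We first handle the case where this sharing is limited.

**Notation.** A *label* is either a row in $\{0,1\}^T$ or the symbol "out". A record labeled "out" has the zero row. Set $\omega(\text{out})=-a$, and $\omega(s)=1$ for every other label. Let $\pi_\beta$ give mass $1/2$ to "out" and mass $\beta(b)/2$ to row $b$.

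**Lemma 9.** *Let $s_1,\dots,s_{2n}$ be independent labels with law $\pi_\beta$ and rows $b_i$. Suppose*
$$O_t=\sum_i b_{it}v_{ti}+\sigma G_t,$$
*where the $G_t$ are independent standard Gaussian vectors and the $v_{ti}$ are unit vectors determined by $O_{<t}$. Suppose each Gram matrix $(\langle v_{ti},v_{tj}\rangle)_{ij}$ has operator norm at most $2\Lambda$, with $\Lambda\ge1$. For any functions $A_i(O)\in[0,1]$, the score $F=\sum_iA_i\omega(s_i)$ satisfies*
$$\log\mathbb E\,e^{\theta(F-n\delta_\beta(a))}\le\kappa n\Lambda\theta^2\qquad\text{for all }\theta\ge0 .$$

The proof is in Appendix B. To apply the lemma, we add noise in the heavily shared directions and pay for this in KL divergence. The cost is small for at least one choice of $\Lambda$.

*Proof of Theorem 7.* Draw $2n$ i.i.d. records. Assign to them, by a uniformly random bijection, the sampler's $n$ rows and $n$ copies of "out". Run the mechanism with these rows, and put
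$$F=\sum_{i=1}^{2n}A(z_i,Y)\,\omega(s_i).$$
Then $\mathbb EF/n=\mathrm{TPR}-a\,\mathrm{FPR}$. Condition on the $2n$ records and on $\hat\beta=\beta$.

*Step 1: Independent labels.* The label vector is uniform on the sequences with empirical distribution $\pi_\beta$. Under $\pi_\beta^{\otimes2n}$, these sequences are equally likely and have total probability at least $(2n+1)^{-(2^T+1)}$ [Cover and Thomas, 2006, Theorem 11.1.4]. So the KL divergence of the label law from $\pi_\beta^{\otimes2n}$ is at most $T\sqrt n$.

*Step 2: Capping the spectrum.* Fix $\Lambda\ge1$. Write
$$u_{ti}=g_t(z_i;Y_{<t}),\qquad S_t=\sum_ib_{it}u_{ti},\qquad \Sigma_t=\sum_{i=1}^{2n}u_{ti}u_{ti}^\top .$$
The eigenvalues $\lambda_{tj}$ of $\Sigma_t$ sum to at most $2n$. Let $C_t$ have the same eigenvectors as $\Sigma_t$, with eigenvalues $\max(1,\lambda_{tj}/\Lambda)$. Both matrices are determined by $Y_{<t}$.

With fresh standard Gaussian vectors $G_t,G_t'$, define two processes.

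- The *real* process uses the real label law and sets
$$Y_t=S_t+\sigma G_t,\qquad \tilde Y_t=Y_t+\sigma(C_t-I)^{1/2}G'_t .$$
- The *reference* process uses independent labels and sets
$$\tilde Y_t=S_t+\sigma C_t^{1/2}G_t,\qquad Y_t=\tilde Y_t+\sigma(C_t-I)^{1/2}G'_t .$$

Compare the laws of $(Y_t,\tilde Y_t)$, given the labels and the past, in an eigenbasis of $C_t$. They agree in directions with eigenvalue 1. In a direction with eigenvalue $c>1$, the density factor for $\tilde y-y$ cancels. The log density ratio is therefore
$$\frac12\log c-\frac{(y-S)^2}{2\sigma^2}+\frac{(\tilde y-S)^2}{2c\sigma^2},$$
whose mean under the real process is $\frac12\log c$. By the chain rule, the KL divergence of the real process from the reference process is at most
$$D(\Lambda):=T\sqrt n+\frac12\,\mathbb E\sum_{t,j}\log_+\frac{\lambda_{tj}}\Lambda .\tag{6}$$
This expectation is under the real law of $Y$, which does not depend on $\Lambda$.

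*Step 3: The reference process.* Condition on all the $G'_t$. Set $O_t=C_t^{-1/2}\tilde Y_t$ and $v_{ti}=C_t^{-1/2}u_{ti}$. Then $O_t=\sum_ib_{it}v_{ti}+\sigma G_t$, and $Y_{\le t}$ is a function of $O_{\le t}$. Also $\|v_{ti}\|\le1$ and $\sum_iv_{ti}v_{ti}^\top\preceq\Lambda I$.

Append $2n$ coordinates with fresh noise, and give $v_{ti}$ the entry $\sqrt{1-\|v_{ti}\|^2}$ in the $i$th new coordinate. The queries and the attack ignore these coordinates. The vectors now have unit length, and their Gram matrix has norm at most $\Lambda+1\le2\Lambda$.

Lemma 9 applies, and its bound survives averaging over the $G'_t$. Apply (1) and optimize over $\theta$. Under the real process,
$$\mathbb EF\le n\delta_\beta(a)+2\sqrt{\kappa n\Lambda D(\Lambda)} .\tag{7}$$

*Step 4: Choosing $\Lambda$.* Since $\int_0^\lambda\log(\lambda/\Lambda)\,d\Lambda=\lambda$, equation (6) gives
$$\int_1^{\sqrt n}\Lambda D(\Lambda)\,\frac{d\Lambda}{\Lambda}\le Tn+\frac12\,\mathbb E\sum_{t,j}\lambda_{tj}\le2Tn .$$
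The measure $d\Lambda/\Lambda$ has mass $\frac12\log n$ on this interval. Hence some $\Lambda$ satisfies $\Lambda D(\Lambda)\le4Tn/\log n$. Substitute this into (7), divide by $n$, and average over the records and $\hat\beta$. ∎

### 4.5 Numerical illustration

Take the CIFAR-10 schedule of Mahloujifar et al., with $n=50{,}000$, $q=0.02$ and $T=2500$. The column $\eta_n$ evaluates our formula, rounded up. The other columns are approximations, based on a normal approximation to the privacy loss, and serve only to show the scale.

| $\sigma$ | Add/remove value $\delta_q(1)$ | Correction $\eta_n$ | Pinsker bound | Replacement value |
|---|---|---|---|---|
| 1 | 0.47 | 0.012 | 0.64 | 0.71 |
| 2 | 0.21 | 0.0027 | 0.27 | 0.38 |
| 4 | 0.10 | 0.0032 | 0.13 | 0.20 |

For a certified guarantee in Yeom's game, it suffices to add $\eta_n$ to the output of an existing add/remove accountant.

## 5 Conclusion

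The displaced record helps the adversary in Yeom's game, but under Poisson subsampling it adds only $\Theta(1/n)$ to the advantage. For other samplers, its contribution also vanishes as $n$ grows.

Theorem 7 identifies the limit, but its error is too large for numerical use. We do not know whether $O(1/n)$ holds for shuffling or full batches. That theorem also concerns a typical record, so the worst-case attacks on shuffling remain valid.

Our lower bounds use the whole transcript, although for full batches the final model suffices in Proposition 2. Theorem 6 uses a general adaptive query, which we have not realized as the gradient of a fixed loss. It matches Theorem 3 in its dependence on $n$, and leaves the best dependence on $\sigma$, $q$ and $T$ open.

## A Proof of Lemma 4

*Proof.* Part 1 is the standard domination of a sampled Gaussian step. The randomized map $x\mapsto xu+\mathcal N(0,\sigma^2(I-uu^\top))$ sends the law of $X$ to that of $Bu+W$. It sends $\mathcal N(0,\sigma^2)$ to the law of $W$. The claim is then the data-processing inequality for $f$-divergences.

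For part 2, let $\mathbb E_0$ denote expectation under $\mathcal N(0,\sigma^2)$. We have $\mathbb E_0\ell=1$ and $\ell\ge1-q$, so
$$\mathbb E\Gamma^2=\mathbb E_0\frac1\ell=1+\mathbb E_0\frac{(\ell-1)^2}{\ell}\le1+\frac{q^2(e^{1/\sigma^2}-1)}{1-q}\le e^{\mu^2/T}.$$

For part 3, let $p$ be the $\mathcal N(0,\sigma^2)$ density. The variable $X$ has density $p\ell$. So the density of $\log\ell(X)$ at $\log\ell(x)$ is
$$\frac{p(x)\ell(x)^2}{\ell'(x)}=\frac{\sigma^2}{q}\Big[(1-q)^2e^{1/\sigma^2}p(x+1)+2q(1-q)p(x)+q^2p(x-1)\Big]\le\frac{\sigma e^{1/\sigma^2}}{q\sqrt{2\pi}}.$$
Bobkov and Chistyakov [2014] show that a sum of $k$ independent real random variables, each with density at most $M$, has density at most $M\sqrt{2/k}$. This gives the stated $M_k$. ∎

## B Proof of Lemma 9

*Proof.* Write $\delta=\delta_\beta(a)$. Consider first a single label $s\sim\pi_\beta$ with row $b$, observed through $x\sim\mathcal N(b,\sigma^2I_T)$. Define
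$$\phi(x)=\big(\mathbb E[\omega(s)\mid x]\big)_+\in[0,1].$$
Then $\mathbb E\phi(x)=\frac12\int(dP_\beta-a\,dQ)_+=\delta/2$. Also
$$\partial_{x_t}\mathbb E[\omega\mid x]=\sigma^{-2}\,\mathrm{Cov}(\omega,b_t\mid x).$$
Hence $\phi$ is $\frac{1+a}{4\sigma^2}$-Lipschitz in each coordinate.

In the full model, define
$$x_{it}=\Big\langle v_{ti},\,O_t-\sum_{j\ne i}b_{jt}v_{tj}\Big\rangle=b_{it}+\sigma\langle v_{ti},G_t\rangle .$$
The vector $x_i$ is a function of $O$ and the other labels $s_{-i}$. As a function of $s_i$, the likelihood of $O$ is proportional to $\exp\big(\sigma^{-2}\sum_t(b_{it}x_{it}-b_{it}^2/2)\big)$. So the law of $s_i$ given $(O,s_{-i})$ is the single-label posterior at $x_i$. In particular,
$$\mathbb E[A_i\omega(s_i)\mid O,s_{-i}]\le\phi(x_i).\tag{8}$$

*Concentration of $U=\sum_i\phi(x_i)$.* The $v_{ti}$ are unit vectors determined by the past. Thus, given the labels and $O_{\le t}$, each vector $(x_{i,t+1},\dots,x_{iT})$ is Gaussian with mean $(b_{i,t+1},\dots,b_{iT})$ and covariance $\sigma^2I$. It follows that $\mathbb EU=n\delta$, and that
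$$U_t:=\mathbb E[U\mid s,O_{\le t}]=\sum_i\phi_{t,s_i}(x_{i1},\dots,x_{it}),$$
where $\phi_{t,s_i}$ averages $\phi$ over these future coordinates. Averaging preserves the Lipschitz bound.

The Gram condition and Cauchy–Schwarz give $\sum_i|\langle v_{ti},\xi\rangle|\le\sqrt{2n}\sqrt{2\Lambda}\,\|\xi\|$ for every $\xi$. Hence, given the labels and the past, $U_t$ is a Lipschitz function of $G_t$ with squared constant at most $(1+a)^2n\Lambda/(4\sigma^2)$. The initial term $U_0$ is a sum of $2n$ independent variables in $[0,1]$. Therefore $U$ has variance proxy
$$v=\frac n2+\frac{(1+a)^2Tn\Lambda}{4\sigma^2}.$$

*From $U$ to $F$.* We use a Herbst-type differential inequality. Let $\Psi(\theta)=\log\mathbb Ee^{\theta(F-n\delta)}$, and let $\mathbb E_\theta$ denote expectation after tilting by $e^{\theta F}$. The tilted law has KL divergence $\theta\Psi'-\Psi$ from the original law.

Given $(O,s_{-i})$, tilting reweights $s_i$ by $e^{\theta A_i\omega(s_i)}$. The variable $A_i\omega(s_i)$ has variance at most $(1+a)^2/4$ under every tilt, so its mean rises by at most $\theta(1+a)^2/4$. Summing (8) over $i$ gives
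$$\Psi'(\theta)\le\mathbb E_\theta U-n\delta+v'\theta,\qquad v'=\frac{n(1+a)^2}{2}.$$
Applying (1) to $U-n\delta$ with parameter $2\theta$ gives
$$2\theta(\mathbb E_\theta U-n\delta)\le\theta\Psi'-\Psi+2v\theta^2 .$$
Together, these inequalities imply $(\theta\Psi)'\le2(v+v')\theta^2$. Integrating from zero yields $\Psi(\theta)\le\frac23(v+v')\theta^2$. Since $\Lambda\ge1$, we have $v+v'\le\kappa n\Lambda$, which completes the proof. ∎
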